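# Tight Augmentation Thresholds for Consistent Network Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Software-defined networks reroute traffic through rule changes that take effect asynchronously and may overload links. For unsplittable flows, Henzinger, Paz, Pourdamghani and Schmid showed that every update schedule becomes congestion-free if each capacity is doubled, or raised by the largest capacity $C_{\max}$. They proved NP-hardness for multiplicative augmentation $2-\epsilon$ and for additive augmentation $C_{\max}/3-\epsilon$. We close the additive gap, and show that both upper bounds are tight even for small flows and for instances that need no augmentation. For every fixed integer $C\ge1$, with $2C$ unit flows and all capacities equal to $C$, it is NP-hard to distinguish instances that can be updated in eight rounds without augmentation from instances in which every schedule puts load $2C$ on some link. On directed acyclic graphs with unit demands and a fixed uniform capacity, we classify all additive gaps: the gap $C$ versus $2C$ can be decided by linear programming, and every narrower gap is NP-hard. When $C$ may grow polynomially, we prove hardness on such graphs with $m$ links up to additive augmentation $\Theta(\min\{C,\sqrt{C\log m}\})$, which is optimal up to a constant factor.

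## 1 Introduction

A software-defined network lets a controller move traffic to new routes when demands shift, links fail or policies change. The switches do not apply the new rules simultaneously. The controller therefore sends them in rounds, chosen so that no intermediate state has a forwarding loop or an overloaded link [10]. Such a schedule need not exist, and deciding whether it does is NP-hard [2].

Henzinger, Paz, Pourdamghani and Schmid [11] proposed to tolerate a bounded temporary overload, called *augmentation*. A link never carries more than its old and new traffic together. Hence it always suffices to double the capacities, or to add the largest capacity $C_{\max}$ to each. Their main hardness theorems state that deciding feasibility is NP-hard with multiplicative augmentation $2-\epsilon$ and with additive augmentation $C_{\max}/3-\epsilon$.

This leaves a factor of three in the additive case. It also leaves open how much augmentation an efficient algorithm needs on an instance that requires none. The multiplicative reduction does not settle this, since the schedules it builds from satisfying assignments already overload links by a factor of at least $3/2$.

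One case of both questions is implicit in earlier work. Amiri, Dudycz, Schmid and Wiederrecht [2] proved hardness for two unit flows on unit-capacity links, where any overload doubles the load. That gap comes from integrality, as the permitted overload is smaller than a single flow. It disappears if the flows are simply split into smaller ones, because the pieces can then move one at a time. This paper shows that the full gap nevertheless persists when each flow is an arbitrarily small constant fraction of the capacity.

### 1.1 Our Contributions

Call an instance *$C$-uniform* if all demands are $1$ and all capacities equal the integer $C$.

Our main result, Theorem 2, holds for every fixed $C\geq1$. It is NP-hard to tell whether a $C$-uniform instance with $2C$ flows has an eight-round schedule of load at most $C$, or whether every schedule reaches load $2C$. No schedule exceeds load $2C$, and fewer flows cannot reach it, so both the gap and the number of flows are optimal. The additive hardness threshold is therefore $C_{\max}$. Unless P = NP, the best polynomial-time approximation factor for the multiplicative augmentation is exactly $2$.

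For $C$-uniform instances on directed acyclic graphs (DAGs), with $C$ fixed, we determine the complexity of every additive gap (Theorem 3). If load $C$ is achievable, a linear program finds a schedule of load at most $2C-1$. For $C\ge2$, both numbers are sharp. It is NP-hard to achieve $2C-2$ when $C$ is achievable, and to achieve $2C-1$ when $C+1$ is achievable.

Finally, we let $C$ grow. Every $C$-uniform instance with $m\ge C$ edges has a schedule with additive augmentation $O(\min\{C,\sqrt{C\log m}\})$ (Theorem 1). Beating this by more than a constant factor is NP-hard, even on DAGs that need no augmentation (Theorem 4).

### 1.2 Organization

§2 fixes the model. §3 gives the upper bound and states the hardness results, whose proofs are in Appendix A. §4 presents the linear programming algorithm. We discuss further literature in §5 and conclude in §6.

## 2 Modelling Consistent Network Updates

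We use the model of [11]. The network is a directed graph with $n$ nodes and $m$ edges, where edge $e$ has capacity $c_e>0$ and $C_{\max}=\max_e c_e$. All numbers are rational.

**Definition 1 (Flow pairs).** Flow pair $i$ has a demand $d_i>0$ and two simple paths from $s_i$ to $t_i$: the old flow $F_i^o$ and the updated flow $F_i^u$. The old flows together respect the capacities, and so do the updated flows. We write $d_{\max}=\max_i d_i$.

For each pair $i$, the initial rule of a node is its outgoing edge in $F_i^o$, if it has one. *Updating* the node for pair $i$ replaces this rule by its outgoing edge in $F_i^u$, or by no rule if there is none. A *schedule* partitions the updates into a sequence of rounds. A *state* of round $r$ results from all updates of earlier rounds and an arbitrary subset of those of round $r$.

### 2.1 Loop Freedom

Every schedule must satisfy the following condition. In every state, the rules of each pair contain no cycle and lead from its source to its terminal. The resulting path is the pair's *current path*. Our hardness results also hold if cycles away from the current path are tolerated, since the soundness arguments use only current paths.

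A single pair always has a schedule of at most $n$ rounds. Update the nodes of $F_i^u$ one at a time, backwards from the terminal, and then update all remaining nodes.

### 2.2 Congestion Freedom

The *load* of an edge in a state is the total demand of the current paths through it. Different pairs have separate rules. The largest load of an edge during a round is thus the total demand of the pairs that may use it in that round.

**Definition 2 (Valid schedules).** A schedule is *$(\alpha,\beta)$-valid* if every edge $e$ has load at most $\alpha c_e+\beta$ in every state. It is *$(\times\alpha)$-valid* if it is $(\alpha,0)$-valid, *$(+\beta)$-valid* if it is $(1,\beta)$-valid, and *valid* if it is $(1,0)$-valid.

**Definition 3 (Gap problem).** For integers $0\le\beta_0\le\beta_1$, the problem $\mathrm{Gap}_C(\beta_0,\beta_1)$ is to distinguish $C$-uniform instances that have a $(+\beta_0)$-valid schedule from those that have no $(+\beta_1)$-valid schedule.

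## 3 Theoretical Analysis

We first bound the augmentation that always suffices, and then give matching hardness results.

### 3.1 Upper Bounds

The pairs that can ever use an edge $e$ have total demand at most $2c_e$. Every schedule is therefore $(\times2)$-valid and $(+C_{\max})$-valid [11, Theorem 1], and the gap problem is trivial for $\beta_1\ge C$.

For very small flows one can do better. The next bound applies standard randomized rounding [15] to the gradual migration used for splittable flows [13].

**Theorem 1.** *Suppose each pair is given with a schedule of at most $R$ rounds. For every integer $q\ge1$, there is a schedule of at most $qR$ rounds in which the load of every edge $e$ is at most*
$$\Big(1+\frac1q\Big)c_e+\sqrt{c_e\,d_{\max}\ln(2mq)}.$$
*It can be found in expected time polynomial in $q$ and the input size.*

*Proof.* Use $q$ phases of $R$ rounds. Assign each pair independently to a uniformly random phase, and run its schedule there. During phase $j$, pair $i$ can use $e$ only if $e\in F_i^o$ and its phase is at least $j$, or $e\in F_i^u$ and its phase is at most $j$. Let $Y_{e,j}$ be the total demand of these pairs. Then
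$$\mathbb E\,Y_{e,j}\le \frac{q-j+1}{q}c_e+\frac jq c_e=\Big(1+\frac1q\Big)c_e .$$
The summands of $Y_{e,j}$ are independent and lie in $[0,d_i]$, and $\sum d_i^2\le2c_ed_{\max}$ over the pairs that can use $e$. By Hoeffding's inequality [12],
$$\Pr[Y_{e,j}\ge\mathbb E\,Y_{e,j}+\lambda]\le \exp\big(-\lambda^2/(c_ed_{\max})\big).$$
For $\lambda=\sqrt{c_ed_{\max}\ln(2mq)}$, the right side is $1/(2mq)$. All $mq$ bounds therefore hold together with probability at least $1/2$. We check them and repeat if necessary. ∎

Take $q=\lceil\sqrt C\rceil$. Together with the bound $C_{\max}$, this gives additive augmentation $O(\min\{C,\sqrt{C\log m}\})$ for every $C$-uniform instance with $C\le m$.

### 3.2 Hardness Results

Our main theorem is an exact converse of both upper bounds of [11].

**Theorem 2.** *For every fixed integer $C\ge1$, it is NP-hard to distinguish the following two cases for a $C$-uniform instance with $2C$ flow pairs:*

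1. *there is a valid schedule with eight rounds;*
2. *every schedule, of any length, has a state in which some edge has load $2C$.*

The proof turns a 3-CNF formula into a single flow pair, using gadgets from [2], and classifies its states as early or late. If the formula is unsatisfiable, every early state conflicts with every late state. Among $2C$ copies of the pair, exactly $C$ are late at some moment. A product construction makes the resulting $C$ conflicts meet on one edge.

The union of the old and updated paths in this construction contains cycles. On DAGs, the threshold moves by exactly one unit.

**Theorem 3.** *Fix integers $C\ge1$ and $0\le\beta_0\le\beta_1\le C-1$. On DAGs, $\mathrm{Gap}_C(\beta_0,\beta_1)$ is solvable in polynomial time if $(\beta_0,\beta_1)=(0,C-1)$, and is NP-hard otherwise.*

Here the number of flows is unbounded. This is necessary unless P = NP, since feasibility for a fixed number of flows on a DAG can be decided in polynomial time [2].

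**Corollary.** *Fix $\delta>0$, $\alpha\ge1$ and $\gamma\ge0$ with $\alpha+\gamma<2$. It is NP-hard to distinguish instances with a valid schedule from instances with no $(\alpha,\gamma C_{\max})$-valid schedule, even if all capacities are equal and $d_{\max}\le\delta C_{\max}$. One may further require either a constant number of flows or that the network is a DAG.*

*Proof.* Choose $C\ge\max\{2,1/\delta\}$ with $(\alpha+\gamma)C<2C-1$. Apply Theorem 2, or Theorem 3 with $(\beta_0,\beta_1)=(0,C-2)$. ∎

Our last reduction takes $C$ as part of its input. Throughout, each clause of a 3-CNF formula has three distinct literals.

**Theorem 4.** *There are an absolute constant $\kappa>0$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\varphi$ and an integer $C\ge3$, it constructs, in time polynomial in $|\varphi|$ and $C$, a $C$-uniform instance on a DAG with $m\ge C$ edges. If $\varphi$ is satisfiable, the instance has a valid schedule. Otherwise it has no $(+\kappa\min\{C,\sqrt{C\log m}\})$-valid schedule.*

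By Theorem 1, only the constant $\kappa$ in this gap can be improved.

## 4 Algorithms

This section proves the tractable case of Theorem 3, for arbitrary demands and capacities.

**Theorem 5.** *Suppose $F_i^o\cup F_i^u$ is acyclic for every $i$. In polynomial time one can either correctly report that no valid schedule exists, or find a schedule in which every edge $e$ always has load strictly less than $2c_e$.*

We use the block decomposition of [2]. The common nodes of an acyclic pair occur in the same order on both paths. Between consecutive common nodes, the paths either share a single edge or follow two internally disjoint routes. In the second case the two routes form a *block*. The current path uses a block's old route until its first node is updated, and its updated route afterwards. We say that the block *switches* at that update.

Any order of the blocks can be realized by a schedule. First install the rules inside all updated routes, then switch one block per round, and finally delete the rules inside the old routes.

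**Variables.** Each block $b$ has a real variable $\tau_b$. Let $d_b$ be the demand of its pair.

**Constraints.** Call $e$ *critical* if the pairs having $e$ on at least one path have total demand $2c_e$. Then no pair has $e$ on both paths. Let $O_e$ and $N_e$ be the sets of blocks having $e$ on their old and updated routes, respectively. Each set has total demand $c_e$. For each critical edge, we require
$$\sum_{b\in N_e}d_b\tau_b-\sum_{b\in O_e}d_b\tau_b\ \ge\ 1. \tag{1}$$

If this linear program is infeasible, the algorithm reports that there is no valid schedule. Otherwise it switches the blocks in nondecreasing order of $\tau$.

*Proof of Theorem 5.* Suppose a valid schedule exists. Execute its updates one at a time, and let $\tau_b\in\{1,\dots,M\}$ be the position of $b$ among the $M$ switches. Fix a critical edge $e$, and let $\ell_t$ be its load after $t$ switches. We have $\ell_t\le c_e$ for all $t$. Since $e$ is initially saturated, the first block of $O_e\cup N_e$ to switch belongs to $O_e$, and the inequality is strict just after that switch. Hence
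$$0<\sum_{t=1}^M(c_e-\ell_t)=\sum_{b\in O_e}d_b(M+1-\tau_b)-\sum_{b\in N_e}d_b(M+1-\tau_b).$$
The two sets have equal total demand, so this expression equals the left side of (1). A sufficiently large multiple of $\tau$ thus satisfies all constraints.

Conversely, let $\tau$ satisfy (1). For a critical edge $e$, the demand-weighted mean of $\tau$ is larger on $N_e$ than on $O_e$. Some block of $O_e$ therefore switches in an earlier round than some block of $N_e$. These two never use $e$ together, so its load stays below $2c_e$. A non-critical edge cannot reach load $2c_e$. ∎

On a $C$-uniform instance, the returned schedule is $(+(C-1))$-valid. This solves $\mathrm{Gap}_C(0,C-1)$ on DAGs.

## 5 Additional Related Work

The study of consistent updates in software-defined networks goes back to Reitblatt et al. [17] and is surveyed in [10]. Without capacities, minimizing the number of loop-free rounds is already NP-hard [14]. Foerster [9] recently proved hardness for two rounds in the case of routing trees. Migration of splittable flows is tractable [6, 13], and Zheng et al. [18] use randomized rounding to limit transient congestion when intermediate routings are allowed.

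The works closest to ours are [11] and those of Amiri et al. [1, 2]. The latter prove that exact feasibility is NP-hard for two flows, for six acyclic pairs, and for many flows on a DAG. In Theorem 2, the variable gadget and the blocking pattern come from [2], and the clause gadget is a shortened form of theirs. Our additions are to merge these into one pair whose early and late states always conflict, and to take a product of its copies. Theorem 4 uses the blocking pattern of [1].

The hardness part of Theorem 3 passes through a version of the $(2+\epsilon)$-SAT problem of Austrin, Guruswami and Håstad [4] in which the signs in each clause are balanced. We use their long-code approach, with the decoding by disjoint small fixing sets of Ficak et al. [8]. The idea of amplifying hardness through a set system of large discrepancy, used for Theorem 4, is due to Charikar, Newman and Nikolov [7].

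## 6 Conclusion

For unit flows and any fixed uniform capacity $C$, no polynomial-time algorithm can guarantee a smaller load than the bound $2C$ met by every schedule, unless P = NP. This holds even when a short valid schedule exists. On DAGs with a valid schedule, exactly one unit can be saved. For capacities between $\log m$ and $m$, the additive threshold has order $\sqrt{C\log m}$.

These are worst-case results. It would be interesting to find structural properties of real topologies that provably explain the favorable tradeoff measured in [11].

## A Omitted Proofs

### A.1 Segments and Bundles

All three reductions build their networks in the same way. We first describe a *template*, in which each flow pair has its own nodes. Some template edges, each lying on only one of the pair's two paths, are designated as *old* or *updated segments*. We then list *bundles*. A bundle is a set of segments from distinct pairs, with at most $C$ old and at most $C$ updated segments.

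To obtain the network, create one edge with fresh endpoints for each bundle. Replace each segment by a path that traverses the edges of its bundles in list order. Connect the segment's tail, these edges and its head by two-edge paths through fresh nodes. Give every pair demand $1$ and every edge capacity $C$.

The resulting flows are simple paths, and different pairs share only bundle edges. The old flows and the updated flows therefore each respect the capacities. The size of the network is linear in the total size of the template and the bundles.

**Lemma 1.**

(a) *In every state of a schedule for the network, each current path corresponds to a source-terminal path that follows the template's rules. The load of a bundle edge is the number of its segments in use.*

(b) *An $R$-round schedule for the template yields an $(R+2)$-round schedule for the network with the same maximum load on every bundle.*

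*Proof.* A pair can enter the interior of a segment only from its tail, and can leave it only at its head. This gives (a).

For (b), add a first round that installs the interior rules of all updated segments, and a last round that deletes those of all old segments. Neither round changes a current path. A cycle would have to traverse whole segments, and so would give a cycle in the template. ∎

A *simple pair* consists of a source and a terminal, joined by one old and one updated segment. It *switches* when its source is updated. If all pairs are simple, the network is a DAG, because every path visits the bundle edges in the same order. A *group* is a set of $2C$ simple pairs.

### A.2 Proof of Theorem 2

**The reduction.** Given a 3-CNF formula $\varphi$, we build one template pair $H$. It consists of a blocking gadget, a gadget for each variable and a gadget for each clause. The gadgets are placed in series, and consecutive gadgets are joined by an edge that belongs to both paths. Labelled arrows below denote segments.

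**The blocking gadget.** It has nodes $z,z'$, with an old segment $Z^o$ and an updated segment $Z^u$ from $z$ to $z'$.

**The variable gadget.** For a variable $x$, the two paths are
$$\text{old: } v_1\xrightarrow{N(x)}v_2\to v_3\xrightarrow{N(\neg x)}v_4,
\qquad
\text{updated: } v_1\to v_3\xrightarrow{W_x}v_2\to v_4 .$$
Every path from $v_1$ to $v_4$ uses $N(x)$, $N(\neg x)$ or $W_x$. Indeed, without these segments only $v_3$ can be reached from $v_1$.

**The clause gadget.** For a clause $K$, the two paths are
$$\text{old: } a_1\to a_2\to a_3\xrightarrow{U_K}b_1\to b_2\to b_3,$$
$$\text{updated: } a_1\xrightarrow{Q_{K,1}}b_1\to a_2\xrightarrow{Q_{K,2}}b_2\to a_3\xrightarrow{Q_{K,3}}b_3 .$$
Every path from $a_1$ to $b_3$ uses one of these four segments, since no other edge leads from an $a$-node to a $b$-node.

**Putting everything together.** A *conflict* is one of the following sets of two segments:

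- $\{U_K,Z^u\}$, for a clause $K$;
- $\{Z^o,W_x\}$, for a variable $x$;
- $\{N(\ell),Q_{K,j}\}$, where $\ell$ is the $j$-th literal of $K$.

Each conflict consists of one old and one updated segment.

The template consists of $2C$ copies of $H$. To form a bundle, partition the copies into $C$ couples. For each couple, choose a conflict, and take one of its segments from one copy and the other segment from the other copy. Different couples may choose different conflicts. We include every bundle that can be formed in this way.

Each bundle has $C$ old and $C$ updated segments, one from each copy. If there are $J=O(|\varphi|)$ conflicts, there are at most $(2C)^C(2J)^C$ bundles. This is polynomial for fixed $C$.

**Proof of the reduction.** Suppose first that $\varphi$ has a satisfying assignment. In each clause, select the position $j$ of a true literal. All copies simultaneously run the following six template rounds. Updates that change no rule go in round 1.

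| Round | True variable | False variable | Clause | Blocking gadget |
|---|---|---|---|---|
| 1 | $v_1$ | $v_2$ | | |
| 2 | $v_2$ | $v_3$ | $a_j$ | |
| 3 | | | | $z$ |
| 4 | $v_3$ | $v_1$ | | |
| 5 | | | the other $a$-nodes | |
| 6 | | | $b_1,b_2$ | |

This schedule is loop-free. The only cycle in a variable gadget uses the old rule of $v_2$ and the updated rule of $v_3$, and $v_2$ is always updated in an earlier round than $v_3$. In a clause gadget, all rules present in rounds 1–5 point forward along the old path. All rules present in round 6 point forward along the updated path. Every template node other than the terminal always has a rule, so the terminal is reached.

Next, we check that the two segments of a conflict cannot be used in the same round, even by different copies.

- Once $a_j$ is updated, the path leaves the $a$-nodes through a $Q$-segment. It cannot return to them before round 6, when all of them have been updated. Thus $U_K$ is used only in rounds 1–2, while $Z^u$ is used only from round 3 on.
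- The segment $Z^o$ is used only in rounds 1–3, while $W_x$ is used only from round 4 on. For a true variable, $v_3$ is not updated earlier. For a false variable, $v_3$ still has its old rule in round 1, and the path in rounds 2–3 is $v_1,v_2,v_4$.
- If $\ell$ is true, $N(\ell)$ is used only in round 1, and no $Q$-segment is used before round 2. If $\ell$ is false, $N(\ell)$ is used only in rounds 1–4, and the $Q$-segments of $\ell$ are not used before round 5.

Each couple therefore contributes at most $1$ to a bundle, so all loads are at most $C$. Lemma 1 gives a valid schedule with eight rounds.

Now suppose that $\varphi$ is unsatisfiable, and take any schedule. Executing its updates one at a time, we reach a state in which exactly $C$ copies have updated $z$. Call these copies *late* and the others *early*. Late copies use $Z^u$, and early copies use $Z^o$.

We claim that for any early copy and any late copy, there is a conflict of which each uses one segment. Suppose this fails for some two copies. Then the late copy uses no $W_x$, so for every variable $x$ it uses $N(x)$ or $N(\neg x)$. Choose one such segment for each variable and make its literal false. This defines a truth assignment.

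The early copy uses no $U_K$, so in every clause $K$ it uses some $Q_{K,j}$. The corresponding literal $\ell$ cannot be false, because the late copy would then use $N(\ell)$. The assignment thus satisfies $\varphi$, a contradiction.

Match the early copies with the late copies, and choose such a conflict for each couple. The resulting bundle has all its $2C$ segments in use. ∎

### A.3 Proof of Theorem 3

The tractable case was proved in §4, and it is the only case when $C=1$. Fix $C\ge2$. It suffices to prove hardness for $(0,C-2)$ and $(1,C-1)$. The first covers all cases with $\beta_1\le C-2$, and the second covers all cases with $\beta_0\ge1$.

**A Boolean problem.** A *constraint* is a pair $(A,B)$ of lists whose lengths are $C-1$ and $C$, in either order. Each entry of $A$ is a variable or the constant $0$. Each entry of $B$ is a variable or the constant $1$. Repetitions are allowed.

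The *weight* of a constraint under an assignment is the number of zeros in $A$ plus the number of ones in $B$. The constraint is *violated* if $A$ is all zeros and $B$ is all ones.

Write $[y\le x]$ for the constraint in which $A$ consists of $C$ copies of $x$, and $B$ of $C-1$ copies of $y$. It has weight at most $C$ if $y\le x$, and is violated otherwise.

**Lemma 2.** *It is NP-hard to distinguish systems in which some assignment gives every constraint weight at most $C$ from systems in which every assignment violates a constraint.*

*Proof.* We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_{uv}:[D]\to[D]$ on each edge $uv$. A labelling $\lambda$ satisfies this edge if $\pi_{uv}(\lambda(u))=\lambda(v)$. For every $\eta>0$, there is a constant $D$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies an $\eta$-fraction of the edges [3, 16]. Take $\eta=1/(4C^4)$.

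Introduce a variable $f_v(S)$ for each vertex $v$ and each $S\subseteq[D]$. Write $\overline S=[D]\setminus S$. The constraints are as follows, where the first three types are imposed at every vertex $v$.

1. For $S\subseteq S'$, the constraint $[f_v(S)\le f_v(S')]$.
2. For pairwise disjoint, possibly empty, sets $S_1,\dots,S_C$, two constraints. One has $A=(0,\dots,0)$ and $B=(f_v(S_i))_{i\le C}$. The other has $A=(f_v(\overline{S_i}))_{i\le C}$ and $B=(1,\dots,1)$.
3. For $I\subseteq M\subseteq[D]$ with $|I|=C-1$, a constraint with $A=(f_v(M\setminus\{i\}))_{i\in I}$. Its list $B$ consists of $f_v(\overline I)$ and $C-1$ copies of $f_v(M)$.
4. For each edge $uv$ and each $S$, the two inequality constraints expressing $f_v(S)=f_u(\pi_{uv}^{-1}(S))$.

Suppose $\lambda$ satisfies all edges, and set $f_v(S)=1$ exactly when $\lambda(v)\in S$. The inequalities of types 1 and 4 hold. Constraints of type 2 have weight at most $(C-1)+1$. In type 3, the contributions of $A$ and $B$ are

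- $C-1$ and $1$, if $\lambda(v)\notin M$;
- $1$ and $C-1$, if $\lambda(v)\in I$;
- $0$ and $C$, if $\lambda(v)\in M\setminus I$.

All weights are thus at most $C$.

Conversely, suppose no constraint is violated. By type 1, each $f_v$ is monotone. Type 2 with all sets empty gives $f_v(\emptyset)=0$ and $f_v([D])=1$. Call a set $S$ of size at most $C-1$ *positive* for $v$ if $f_v(S)=1$, and *negative* for $v$ if $f_v(\overline S)=0$. Such sets are nonempty.

Every vertex has a positive or a negative set. To see this, take an inclusion-minimal $M$ with $f_v(M)=1$. If $|M|\le C-1$, then $M$ is positive. Otherwise choose $I\subseteq M$ of size $C-1$. By minimality, the list $A$ of the type 3 constraint is all zeros. This forces $f_v(\overline I)=0$, so $I$ is negative.

Take a maximal family of pairwise disjoint positive sets and a maximal family of pairwise disjoint negative sets. Let $L_v$ be the union of the sets in both families. By type 2, each family has at most $C-1$ members, so $|L_v|\le2C^2$. The set $L_v$ meets every positive and every negative set of $v$, and contains at least one of them.

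Consider an edge $uv$ with map $\pi$, and a positive or negative set $S\subseteq L_u$ of $u$. In the two cases, type 4 and monotonicity give, respectively,
$$f_v(\pi(S))=f_u(\pi^{-1}(\pi(S)))\ge f_u(S)=1,$$
$$f_v(\overline{\pi(S)})=f_u(\overline{\pi^{-1}(\pi(S))})\le f_u(\overline S)=0.$$
So $\pi(S)$ is positive or negative for $v$, and hence $\pi(L_u)$ meets $L_v$. Choose each label independently and uniformly from $L_v$. Every edge is then satisfied with probability at least $1/(4C^4)$, so some labelling satisfies an $\eta$-fraction of the edges. ∎

**The reduction.** Take a system from Lemma 2 with $N$ variables. Add the constraint $[x\le x]$ for every variable $x$, which affects neither case of the lemma. Create a group $Z$, and a group $X_{x,t}$ for every variable $x$ and every *layer* $t\in\{0,\dots,N+1\}$.

For each constraint $(A,B)$ and each $t\in\{1,\dots,N+1\}$, include all bundles that can be formed as follows:

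- for each occurrence of a variable $x$ in $A$, take the old segment of a member of $X_{x,t-1}$;
- for each occurrence of a variable $x$ in $B$, take the updated segment of a member of $X_{x,t}$;
- for each constant in $A$ or $B$, take the old or updated segment, respectively, of a member of $Z$.

All chosen members must be distinct. There are at most $(2C)^{2C}$ bundles for each constraint and each $t$. The network is a DAG of polynomial size.

**Proof of the reduction.** Suppose an assignment gives every constraint weight at most $C$. Switch the groups of true variables in increasing order of layers, one layer per round. Then switch $Z$. Then switch the groups of false variables, again one layer per round.

Fix a bundle formed for $(A,B)$ and $t$. Before the round for layer $t$ of the true variables, none of its updated segments is used. After the round for layer $t-1$ of the false variables, none of its old segments is used. In both periods its load is at most $C$. In the remaining rounds, its old segments of true variables have been vacated, and its updated segments of false variables are not yet used. Its load is then at most the weight of $(A,B)$. The schedule is therefore valid.

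Conversely, call a bundle *full* if all its segments are in use, and suppose some schedule never has a full bundle. Take a state in which exactly $C$ members of $Z$ have switched. Set $g_t(x)=1$ if at least $C$ members of $X_{x,t}$ have switched, and $g_t(x)=0$ otherwise.

No constraint has $A$ all zeros under $g_{t-1}$ and $B$ all ones under $g_t$. Otherwise, every group needed for $A$ has at least $C$ unswitched members, and every group needed for $B$ has at least $C$ switched members. The group $Z$ has both. Since $|A|,|B|\le C$, we could choose distinct members that form a full bundle.

Applied to $[x\le x]$, this gives $g_0\ge g_1\ge\dots\ge g_{N+1}$ pointwise. At most $N$ of these $N+1$ steps change the assignment, so $g_{t-1}=g_t$ for some $t$. This assignment violates no constraint.

Hence, if every assignment violates a constraint, every schedule has a full bundle, whose load is $2C-1$. This proves hardness for $(0,C-2)$.

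For $(1,C-1)$, pad the shorter list of every constraint, including the constraints $[x\le x]$, with one more constant before building the network. Both lists now have length $C$, and every weight grows by one. The same argument gives a schedule of load at most $C+1$ in the first case, and forces a full bundle of load $2C$ in the second. ∎

### A.4 Proof of Theorem 4

For large $C$ we cannot afford a bundle for every subset of a group. The following smaller family suffices. Its analysis uses Berger's fourth moment method [5].

**Lemma 3.** *Given integers $C\ge3$ and $1\le h\le C$, one can construct, in time polynomial in $C$ and $2^h$, a family $\mathcal S$ of $C$-element subsets of $[2C]$ with the following property. For every $T\subseteq[2C]$, with $p=|T|/(2C)$, some $S\in\mathcal S$ satisfies*
$$|S\cap T|\ge Cp+p(1-p)\sqrt{Ch/6}.$$

*Proof.* Partition the edges of the complete graph on $[2C]$ into $2C-1$ perfect matchings. In each matching, number and orient the edges, and divide them into $h$ classes of size at most $\lceil C/h\rceil\le2C/h$. A matching and a vector $\sigma\in\{\pm1\}^C$ determine a set $S$: take the head of edge $i$ if $\sigma_i=1$, and its tail otherwise.

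Let $\Omega$ be a multiset of at most $(2C)^4$ sign vectors whose coordinates are uniform and 4-wise independent. To obtain it, take the field of order $2^a$ with $C\le2^a<2C$. Evaluate each polynomial of degree at most $3$ at $C$ distinct points, and keep one bit of each value. The family $\mathcal S$ contains the sets determined by any matching and any vector of $\Omega$, after negating the signs on any collection of classes. Thus $|\mathcal S|\le(2C)^52^h$.

Fix $T$. There are $4C^2p(1-p)$ edges with exactly one end in $T$, so some matching contains at least $2Cp(1-p)$ of them. For edge $i$ of this matching, put $y_i=\mathbf 1_T(\text{head})-\mathbf 1_T(\text{tail})$. Then
$$|S\cap T|=Cp+\tfrac12\sum_i\sigma_iy_i.$$

Let $Y_j$ be the sum of $\sigma_iy_i$ over class $j$, and let $N_j\le 2C/h$ be the number of its nonzero terms. For a random $\sigma\in\Omega$, we have $\mathbb E\,Y_j^2=N_j$ and $\mathbb E\,Y_j^4\le3N_j^2$. Hölder's inequality, in the form $\mathbb E\,Y_j^2\le(\mathbb E|Y_j|)^{2/3}(\mathbb E\,Y_j^4)^{1/3}$, gives
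$$\mathbb E|Y_j|\ge\sqrt{N_j/3}\ge N_j\sqrt{h/(6C)} .$$
So some $\sigma\in\Omega$ has $\sum_j|Y_j|\ge2p(1-p)\sqrt{Ch/6}$. Negating the classes with $Y_j<0$ yields the required set. ∎

**The reduction.** Set
$$h=\min\{C,\lceil\log_2(|\varphi|C)\rceil\},\quad \Delta=\sqrt{Ch/6},\quad \beta=\Delta/50,\quad L=\lceil C/\beta\rceil,\quad g=\lfloor C/3\rfloor .$$
Note that $\Delta<C$ and $g\ge C/5$. Let $\mathcal S$ be the family of Lemma 3.

Create a *chain* of groups $X_{\ell,0},\dots,X_{\ell,L}$ for each literal $\ell$, and one more chain $Z_0,\dots,Z_L$. Identify the members of each group with $[2C]$. For a group $X$, let $X[i,w]$ denote its $w$ cyclically consecutive members starting at $i$.

**The chain gadget.** For consecutive groups $X,Y$ of a chain, split $Y$ into two fixed halves. For each $S\in\mathcal S$ and each half, bundle the old segments of the members $S$ of $X$ with the updated segments of that half.

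**The variable gadget.** For each variable $x$ and each $i\in[2C]$, bundle the old segments of $Z_L[i,C-g]$ with the updated segments of $X_{x,0}[i,g]$ and $X_{\neg x,0}[i,g]$.

**The clause gadget.** For each clause $\ell_1\vee\ell_2\vee\ell_3$ and each $i\in[2C]$, bundle the old segments of $X_{\ell_1,L}[i,g]$, $X_{\ell_2,L}[i,g]$ and $X_{\ell_3,L}[i,C-2g]$ with the updated segments of $Z_0[i,g]$.

**Putting everything together.** Every bundle has at most $C$ segments of each kind, and the network is a DAG with $m\ge C$ edges. Since $L=O(\sqrt C)$ and $2^h\le2|\varphi|C$, its size and construction time are $(|\varphi|C)^{O(1)}$. Hence $\log m=O(\log(|\varphi|C))$, and
$$\beta\ge\kappa\min\{C,\sqrt{C\log m}\}$$
for an absolute constant $\kappa>0$.

**Proof of the reduction.** Given a satisfying assignment, switch the chains of the true literals, then the $Z$-chain, and then the chains of the false literals. Within a chain, switch one group per round in increasing order.

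A chain bundle is vacated before it is entered. A variable bundle has load at most $(C-g)+g$ until $Z_L$ has switched, and at most $2g$ afterwards. A clause bundle loses at least $g$ units before $Z_0$ adds $g$ units. The schedule is valid.

Conversely, take a $(+\beta)$-valid schedule, and a state in which exactly half of $Z_0$ has switched. Let $p(X)$ be the fraction of group $X$ that has switched in this state.

Consider consecutive groups $X,Y$ of a chain, and write $p=p(X)$. Applying Lemma 3 to the unswitched members of $X$, some $S\in\mathcal S$ contains at least $C(1-p)+p(1-p)\Delta$ of them. Some half of $Y$ contains at least $C\,p(Y)$ switched members. The corresponding bundle has load at most $C+\beta$, so
$$p(Y)\le\psi(p):=p-\frac{p(1-p)\Delta-\beta}{C}.$$

The function $\psi$ is increasing on $[0,1]$, because $\Delta<C$. For $1/20\le p\le19/20$, we have $p(1-p)\Delta\ge19\Delta/400\ge2\beta$, and so $\psi(p)\le p-\beta/C$. For $p\le1/20$, we have $\psi(p)\le\psi(1/20)\le1/20$. Since $L\ge C/\beta$, every chain satisfies
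$$p(\text{first group})\le\tfrac{19}{20}\quad\Longrightarrow\quad p(\text{last group})\le\tfrac1{20}. \tag{2}$$
In particular, $p(Z_L)\le1/20$.

Call a literal $\ell$ *chosen* if $p(X_{\ell,0})>19/20$. If both $x$ and $\neg x$ were chosen, the $2C$ bundles of $x$ would have average load at least
$$\tfrac{19}{20}\big((C-g)+2g\big)\ge1.14\,C.$$
If a clause had no chosen literal, then by (2) its $2C$ bundles would have average load at least
$$\tfrac{19}{20}C+\tfrac g2\ge1.05\,C.$$
Both are impossible, since $C+\beta<1.02\,C$. The chosen literals are therefore consistent and meet every clause, so $\varphi$ is satisfiable. ∎
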